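\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\LARGE\bfseries Convergence of Doubly Smoothed Policy Iteration:\\ A Short Proof without Monotonic Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Nanda and Chen for \emph{doubly smoothed policy iteration} (DSPI), a family of algorithms that contains policy iteration, natural policy gradient, and policy dual averaging. The proof rests on one observation: when the regularizer is shifted to have maximum zero, the optimal value of the greedy step is a lower bound on the value of the policy that the step returns. As a consequence, a single scalar bounds the optimality gap and contracts at every iteration.

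The argument recovers both parts of the theorem with the original constants. It needs no monotonic improvement of the policies, no smoothed Bellman operators, and no summation of smoothing errors. As byproducts, we remove the inverse stepsize from the error term under inexact evaluation, and we sharpen the geometric rate under exact evaluation.
\end{abstract}

\section{Introduction}
Policy iteration (PI) \cite{howard} and natural policy gradient (NPG) \cite{kakade} are two basic methods for solving Markov decision processes (MDPs), the standard model of reinforcement learning. For PI, a few lines show that the optimality gap shrinks by the discount factor $\gamma$ at each iteration \cite{puterman}. Comparable guarantees for NPG have taken more work. Analyses based on mirror descent give sublinear rates \cite{agarwal}, rates that involve a distribution mismatch coefficient \cite{xiao}, or distribution-free geometric rates under a staged stepsize schedule \cite{julan24}. Analyses that compare each update with a PI step use adaptive stepsizes \cite{johnson}.

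Nanda and Chen \cite{nanda} placed PI, NPG, and policy dual averaging (PDA) \cite{julan22} in one family, \emph{doubly smoothed policy iteration} (DSPI). Their main theorem says that DSPI converges for all non-summable stepsizes, and that a constant stepsize $\beta$ gives
\begin{align*}
\|V^*-V^{\pi_k}\|_\infty\le(1-(1-\gamma)\beta)^{k-1}\left(\gamma\|V^*-V^{\pi_0}\|_\infty+\tau\nu_{\max}\right),\quad\forall\,k\ge1,
\end{align*}
where $\tau\nu_{\max}$ measures the initial amount of smoothing.

Their proof, which to our knowledge is the only earlier one, has four stages. It shows that the policies improve monotonically, using identities between smoothed Bellman operators at consecutive smoothing levels. It then derives a contraction with an additive error for the averaged $Q$-functions, and converts that bound into one on value functions. Finally, it sums the accumulated errors, with a separate calculation for each part of the theorem. We show that most of this work can be avoided. Our contributions are as follows.

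\begin{itemize}
\item \textbf{A Short Proof.} Let $U_k$ be the optimal value of the shifted greedy step that produces $\pi_k$. Let $E_k$ be the error of the averaged $Q$-function plus the remaining amount of smoothing. Substituting an optimal policy and the previous policy into the greedy step leads to
\begin{align*}
V^*-E_k\mathbf 1\le U_k\le V^{\pi_k}.
\end{align*}
The triangle inequality then gives $E_{k+1}\le(1-(1-\gamma)\beta_k)E_k$, from which both parts of the theorem follow at once. Section~\ref{sec:proof} contains the entire argument.

\item \textbf{Two Sharper Bounds.} When the $Q$-functions are evaluated with error $\epsilon$, the same proof gives the error term $2\epsilon/(1-\gamma)^2$, compared with $2\epsilon/(\beta(1-\gamma)^2)$ in \cite{nanda}. With exact evaluation, a short additional argument improves the rate $1-(1-\gamma)\beta$ to $\max\{\gamma,1-\beta\}$. The proof of the main theorem uses neither result.
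\end{itemize}

\subsection{Related Literature}
We limit the discussion to work whose ideas are close to those used here.

\textbf{Doubly Smoothed Policy Iteration.} The algorithm, its relation to NPG, and Theorem~\ref{thm:main} are due to \cite{nanda}. So is the inequality $\|V^*-V^{\pi_k}\|_\infty\le E_k$. In \cite[Appendix B.4]{nanda}, it is deduced from monotonic improvement and applied after the recursion has been unrolled. Our two changes are to prove it directly through $U_k$, and to use it as the source of the contraction.

\textbf{Policy Iteration.} A vector that does not decrease under the Bellman operator of a policy lies below the value of that policy. Maintaining such a subsolution is the classical way to analyze modified PI \cite{putermanshin,puterman}. Liu, Li, and Wei \cite[Lemma 3.2]{liu} use the same device for policy mirror descent with temporal-difference evaluation. Those algorithms store the subsolution as an iterate, whereas we obtain it from the greedy step.

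\textbf{Natural Policy Gradient.} For the entropy regularizer, $U_k$ is a scaled log-partition function. Inequality \eqref{eq:previous} below is then the non-negativity of the log-normalizer in the NPG analysis of \cite{agarwal}. For regularized MDPs, \cite{cen,zhan} track the distance between an exponential average of past $Q$-functions and the optimal one, as the first term of $E_k$ does.

\textbf{Online Learning.} At each state, DSPI runs follow-the-regularized-leader. Substituting the previous decision into the current objective is the standard way to show that this method has non-negative regret \cite{gofer,guzman}. The opposite comparison, which we need only for the sharper rate, is the be-the-leader argument \cite{kalai}.

\section{Background}
We work with a discounted MDP with a finite state space $\mathcal S$, a finite action space $\mathcal A$ of size $m$, transition probabilities $p(s'\mid s,a)$, rewards $\mathcal R(s,a)\in[0,1]$, and discount factor $\gamma\in(0,1)$. A policy $\pi$ assigns to each state $s$ a distribution $\pi(s)\in\Delta(\mathcal A)$ over actions. Its expected discounted return is denoted by $V^\pi(s)$ when starting from $s$, and by $Q^\pi(s,a)$ when the first action is fixed to be $a$. We fix an optimal policy $\pi^*$ and write $V^*=V^{\pi^*}$ and $Q^*=Q^{\pi^*}$, so that $V^\pi\le V^*$ for every $\pi$. Vectors are compared entry by entry, $\mathbf 1$ is the vector of ones, and $Q(s)$ stands for $(Q(s,a))_{a\in\mathcal A}$.

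\subsection{The Bellman Equation}
Let $P$ be the stochastic matrix given by $[PV](s,a)=\sum_{s'}p(s'\mid s,a)V(s')$. For every policy $\pi$, the Bellman equation \cite{puterman} reads
\begin{align}\label{eq:bellman}
Q^\pi=\mathcal R+\gamma PV^\pi,\qquad V^\pi(s)=\pi(s)^\top Q^\pi(s),\quad\forall\,s\in\mathcal S.
\end{align}
In particular, $Q^*-Q^\pi=\gamma P(V^*-V^\pi)$, and so
\begin{align}\label{eq:QV}
\|Q^*-Q^\pi\|_\infty\le\gamma\|V^*-V^\pi\|_\infty.
\end{align}

\subsection{Natural Policy Gradient and Policy Dual Averaging}
Let $h$ be the Shannon entropy. Given stepsizes $\alpha_k>0$, NPG starts from the uniform policy and sets
\begin{align}\label{eq:NPG}
\pi_{k+1}(s)=\argmax_{\mu\in\Delta(\mathcal A)}\Big\{\mu^\top\sum_{i=0}^k\alpha_iQ^{\pi_i}(s)+h(\mu)\Big\},\quad\forall\,s\in\mathcal S.
\end{align}
PDA uses the same update with another concave regularizer in place of $h$, and starts from a maximizer of that regularizer.

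\section{Doubly Smoothed Policy Iteration}\label{sec:DSPI}
Fix $\tau\ge0$ and a bounded function $\nu:\Delta(\mathcal A)\to[0,\infty)$ with maximum $\nu_{\max}$. DSPI is stated in Algorithm~\ref{alg:DSPI}. In \cite{nanda}, $\nu$ is also concave. We only need the maxima in the algorithm to be attained, and ties may be broken arbitrarily.

\begin{algorithm}[ht]
\caption{Doubly Smoothed Policy Iteration \cite{nanda}}\label{alg:DSPI}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Stepsizes $\beta_k\in(0,1]$, $\bar Q_0=\mathbf 0$, and $\pi_0(s)\in\argmax_{\mu\in\Delta(\mathcal A)}\nu(\mu)$ for all $s$.
\FOR{$k=0,1,2,\dots$}
\STATE $\bar Q_{k+1}=(1-\beta_k)\bar Q_k+\beta_kQ^{\pi_k}$ and $\eta_k=\tau\prod_{j=1}^k(1-\beta_j)$.
\STATE $\pi_{k+1}(s)\in\argmax_{\mu\in\Delta(\mathcal A)}\{\mu^\top\bar Q_{k+1}(s)+\eta_k\nu(\mu)\}$ for all $s$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
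Line 4 is also written in \cite{nanda} as an equation between smoothed Bellman operators. That equation is equivalent to imposing Line 4 on the set $\mathcal S_+$ of states with an incoming transition. Since no transition leaves $\mathcal S_+$, our results cover that formulation on $\mathcal S_+$ by restricting the MDP. At any other state the equation leaves the policy arbitrary, so Line 4 is needed for a guarantee there. The proof in \cite[Appendix B.4]{nanda} likewise uses Line 4 at every state.
\end{remark}

\textbf{Special Cases.} The choice $\beta_k\equiv1$ and $\tau=0$ gives PI. To obtain NPG, let $A_k=\sum_{i=0}^k\alpha_i$ and take $\beta_k=\alpha_k/A_k$, $\tau=1/\alpha_0$, and $\nu=h$. Then $\beta_0=1$ and $1-\beta_k=A_{k-1}/A_k$ for $k\ge1$. Hence $\eta_k=1/A_k$ and $\bar Q_{k+1}=A_k^{-1}\sum_{i=0}^k\alpha_iQ^{\pi_i}$, and multiplying the objective in Line 4 by $A_k$ gives \eqref{eq:NPG}. Other choices of $\nu$ give PDA with a bounded regularizer.

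\section{Analysis}
We first state the main theorem, then its consequence for NPG, and then the two sharper bounds.

\subsection{Convergence Rates of Doubly Smoothed Policy Iteration}
The following is the main theorem of \cite{nanda}. We prove it in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
The policies of Algorithm~\ref{alg:DSPI} have the following properties.
\begin{enumerate}
\item[(1)] If $\sum_{k=0}^\infty\beta_k=\infty$, then $\|V^*-V^{\pi_k}\|_\infty\to0$ as $k\to\infty$.
\item[(2)] If $\beta_0=1$ and $\beta_k=\beta\in(0,1]$ for all $k\ge1$, then
\begin{align*}
\|V^*-V^{\pi_k}\|_\infty\le(1-(1-\gamma)\beta)^{k-1}\left(\gamma\|V^*-V^{\pi_0}\|_\infty+\tau\nu_{\max}\right),\quad\forall\,k\ge1.
\end{align*}
\end{enumerate}
\end{theorem}

\subsection{Convergence Rates of Natural Policy Gradient}
The NPG bound of \cite{nanda} follows by substitution.

\begin{corollary}\label{cor:NPG}
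Let $m\ge2$ and $\beta\in(0,1)$. With $\alpha_0=\log m$ and $\alpha_k=\beta\alpha_0(1-\beta)^{-k}$ for $k\ge1$, NPG satisfies
\begin{align*}
\|V^*-V^{\pi_k}\|_\infty\le(1-(1-\gamma)\beta)^{k-1}\left(\gamma\|V^*-V^{\pi_0}\|_\infty+1\right),\quad\forall\,k\ge1.
\end{align*}
\end{corollary}
\begin{proof}
In the notation of Section~\ref{sec:DSPI}, $A_k=\alpha_0(1-\beta)^{-k}$. Thus $\beta_k=\beta$ for $k\ge1$. Moreover, $\tau\nu_{\max}=1$, so the bound is that of Theorem~\ref{thm:main}~(2).
\end{proof}

The last factor is at most $(1-\gamma)^{-1}$. With $\beta=1/2$, NPG therefore finds an $\epsilon$-optimal policy in $\mathcal O((1-\gamma)^{-1}\log((1-\gamma)^{-1}\epsilon^{-1}))$ iterations.

\subsection{Extensions}
Both results below are proved in Appendix~\ref{ap:extensions}.

\textbf{Inexact Evaluation.} Evaluation errors can destroy monotonic improvement. Because our proof does not rely on that property, its steps carry over with an additive error.

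\begin{proposition}\label{prop:inexact}
In Line 3 of Algorithm~\ref{alg:DSPI}, replace $Q^{\pi_k}$ by any $W_k$ with $\|W_k-Q^{\pi_k}\|_\infty\le\epsilon$. If $\beta_0=1$, then for all $k\ge1$,
\begin{align*}
\|V^*-V^{\pi_k}\|_\infty\le\left(\gamma\|V^*-V^{\pi_0}\|_\infty+\tau\nu_{\max}\right)\prod_{j=1}^{k-1}(1-(1-\gamma)\beta_j)+\frac{2\epsilon}{(1-\gamma)^2}.
\end{align*}
\end{proposition}

This covers linear function approximation under the error assumption of \cite[Appendix C]{nanda}. The bound there is for a constant stepsize $\beta$, and its last term is larger by a factor of $1/\beta$.

\textbf{A Sharper Rate.} Theorem~\ref{thm:main} uses only a lower bound on the growth of $U_k$. Adding an upper bound separates the effect of discounting from that of averaging.

\begin{proposition}\label{prop:sharp}
Under the assumptions of Theorem~\ref{thm:main}~(2), and with $0^0=1$,
\begin{align*}
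\|V^*-V^{\pi_k}\|_\infty\le\left(\gamma\|V^*-V^{\pi_0}\|_\infty+\tau\nu_{\max}\right)\sum_{i=0}^{k-1}\gamma^i(1-\beta)^{k-1-i},\quad\forall\,k\ge1.
\end{align*}
\end{proposition}

The sum is at most $k\max\{\gamma,1-\beta\}^{k-1}$. For $\beta<1$, this improves on Theorem~\ref{thm:main}~(2) once $k$ is large, although not for every $k$. If $1-\beta\le\gamma/2$, the sum is at most $2\gamma^{k-1}$, so NPG with the prespecified stepsizes of Corollary~\ref{cor:NPG} attains the rate $\gamma$ of PI. Johnson, Pike-Burke, and Rebeschini \cite{johnson} obtain this rate with adaptive stepsizes. Their necessary condition on the stepsizes \cite[Theorem 4.3]{johnson} does not conflict with our bound, since it concerns a smaller leading constant and an initial policy chosen together with the MDP.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Let $\omega=\nu_{\max}-\nu$, so that $0\le\omega\le\nu_{\max}$ and $\omega(\pi_0(s))=0$ for all $s$. Set $U_0=\mathbf 0$ and, for $k\ge1$,
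\begin{align*}
U_k(s)=\max_{\mu\in\Delta(\mathcal A)}\left\{\mu^\top\bar Q_k(s)-\eta_{k-1}\omega(\mu)\right\},\qquad E_k=\|Q^*-\bar Q_k\|_\infty+\eta_{k-1}\nu_{\max}.
\end{align*}
By Line 4 of Algorithm~\ref{alg:DSPI}, the maximum is attained at $\mu=\pi_k(s)$. We first bound $U_k$ on both sides, and then show that $E_k$ contracts.

\begin{lemma}\label{le:sandwich}
For all $k\ge1$, we have $V^*-E_k\mathbf 1\le U_k\le V^{\pi_k}$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{le:sandwich}]
The first inequality follows by taking $\mu=\pi^*(s)$ in $U_k(s)$, since $\pi^*(s)^\top Q^*(s)=V^*(s)$.

For the second, take $\mu=\pi_k(s)$ in $U_{k+1}(s)$ to get
\begin{align}\label{eq:previous}
U_{k+1}(s)\ge\pi_k(s)^\top\bar Q_{k+1}(s)-\eta_k\omega(\pi_k(s))=(1-\beta_k)U_k(s)+\beta_kV^{\pi_k}(s).
\end{align}
The equality holds for $k\ge1$ because $\eta_k=(1-\beta_k)\eta_{k-1}$, and for $k=0$ because $\bar Q_0$, $U_0$, and $\omega(\pi_0(s))$ vanish. It follows by induction that
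\begin{align}\label{eq:invariant}
\bar Q_k\le\mathcal R+\gamma PU_k.
\end{align}
Indeed, this reads $\mathbf 0\le\mathcal R$ for $k=0$. If it holds for $k$, then \eqref{eq:bellman} and \eqref{eq:previous} give
\begin{align*}
\bar Q_{k+1}\le\mathcal R+\gamma P\left((1-\beta_k)U_k+\beta_kV^{\pi_k}\right)\le\mathcal R+\gamma PU_{k+1}.
\end{align*}
Now fix $k\ge1$, and let $\delta$ be the smallest entry of $V^{\pi_k}-U_k$, attained at the state $s$. By \eqref{eq:bellman} and \eqref{eq:invariant}, we have $Q^{\pi_k}-\bar Q_k\ge\gamma P(V^{\pi_k}-U_k)\ge\gamma\delta\mathbf 1$. Since $\omega\ge0$,
\begin{align}\label{eq:minimum}
\delta=V^{\pi_k}(s)-U_k(s)\ge\pi_k(s)^\top\left(Q^{\pi_k}(s)-\bar Q_k(s)\right)\ge\gamma\delta.
\end{align}
As $\gamma<1$, this forces $\delta\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $k\ge1$. Lemma~\ref{le:sandwich} and $V^{\pi_k}\le V^*$ give $\|V^*-V^{\pi_k}\|_\infty\le E_k$, so $\|Q^*-Q^{\pi_k}\|_\infty\le\gamma E_k$ by \eqref{eq:QV}. By Line 3 of Algorithm~\ref{alg:DSPI} and the triangle inequality,
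\begin{align}\label{eq:contraction}
E_{k+1}\le(1-\beta_k)E_k+\beta_k\|Q^*-Q^{\pi_k}\|_\infty\le(1-(1-\gamma)\beta_k)E_k.
\end{align}
Therefore,
\begin{align*}
\|V^*-V^{\pi_k}\|_\infty\le E_1\prod_{j=1}^{k-1}(1-(1-\gamma)\beta_j).
\end{align*}
The product tends to zero when $\sum_j\beta_j=\infty$, which proves part (1). If $\beta_0=1$, then $\bar Q_1=Q^{\pi_0}$, and \eqref{eq:QV} gives $E_1\le\gamma\|V^*-V^{\pi_0}\|_\infty+\tau\nu_{\max}$. This proves part (2).
\end{proof}

\begin{remark}
The proof never compares the values of two successive policies. It also has no smoothing errors to sum: the algorithm multiplies the old average and the old smoothing level by the same factor $1-\beta_k$, so both fit into the single quantity $E_k$. Finally, it covers every $\beta_0\in(0,1]$ in part (1), whereas the argument in \cite{nanda} is written for $\beta_0=1$.
\end{remark}

\section{Conclusion}
The greedy step of DSPI computes a lower bound on the value of the policy it selects. This fact reduces the convergence theorem of \cite{nanda} to one lemma and the triangle inequality, and it leads to sharper bounds under both exact and inexact evaluation. Proposition~\ref{prop:inexact} treats evaluation errors in the worst case. A natural next question is whether the same lower bound can capture the cancellation of sampling noise in the running average.

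\begin{thebibliography}{99}
\bibitem{agarwal} A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{Journal of Machine Learning Research}, 22.

\bibitem{cen} S. Cen, C. Cheng, Y. Chen, Y. Wei, and Y. Chi (2022). Fast global convergence of natural policy gradient methods with entropy regularization. \emph{Operations Research}, 70(4).

\bibitem{gofer} E. Gofer and Y. Mansour (2016). Lower bounds on individual sequence regret. \emph{Machine Learning}, 103(1).

\bibitem{guzman} C. Guzm\'an, N. Mehta, and A. Mortazavi (2021). Best-case lower bounds in online learning. \emph{Advances in Neural Information Processing Systems}. arXiv:2106.12688.

\bibitem{howard} R. A. Howard (1960). \emph{Dynamic Programming and Markov Processes}. MIT Press.

\bibitem{johnson} E. Johnson, C. Pike-Burke, and P. Rebeschini (2023). Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. \emph{Advances in Neural Information Processing Systems}. arXiv:2302.11381.

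\bibitem{julan22} C. Ju and G. Lan (2022). Policy optimization over general state and action spaces. arXiv:2211.16715.

\bibitem{julan24} C. Ju and G. Lan (2024). Strongly-polynomial time and validation analysis of policy gradient methods. arXiv:2409.19437.

\bibitem{kakade} S. M. Kakade (2001). A natural policy gradient. \emph{Advances in Neural Information Processing Systems}.

\bibitem{kalai} A. Kalai and S. Vempala (2005). Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71(3).

\bibitem{liu} J. Liu, W. Li, and K. Wei (2025). On the convergence of policy mirror descent with temporal difference evaluation. arXiv:2509.18822.

\bibitem{nanda} P. Nanda and Z. Chen (2026). Natural policy gradient as doubly smoothed policy iteration: A Bellman-operator framework. arXiv:2605.10671.

\bibitem{puterman} M. L. Puterman (1994). \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley.

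\bibitem{putermanshin} M. L. Puterman and M. C. Shin (1978). Modified policy iteration algorithms for discounted Markov decision problems. \emph{Management Science}, 24(11).

\bibitem{xiao} L. Xiao (2022). On the convergence rates of policy gradient methods. \emph{Journal of Machine Learning Research}, 23. arXiv:2201.07443.

\bibitem{zhan} W. Zhan, S. Cen, B. Huang, Y. Chen, J. D. Lee, and Y. Chi (2023). Policy mirror descent for regularized reinforcement learning: A generalized framework with linear convergence. \emph{SIAM Journal on Optimization}, 33(2). arXiv:2105.11066.
\end{thebibliography}

\appendix
\section{Proofs of the Extensions}\label{ap:extensions}
We keep the definitions of $\omega$, $U_k$, and $E_k$ from Section~\ref{sec:proof}.

\subsection{Proof of Proposition \ref{prop:inexact}}
Since $\pi_k(s)^\top W_k(s)\ge V^{\pi_k}(s)-\epsilon$, inequality \eqref{eq:previous} becomes
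\begin{align*}
U_{k+1}\ge(1-\beta_k)U_k+\beta_k(V^{\pi_k}-\epsilon\mathbf 1).
\end{align*}
We also have $W_k\le\mathcal R+\gamma P(V^{\pi_k}-\epsilon\mathbf 1)+(1+\gamma)\epsilon\mathbf 1$. The induction for \eqref{eq:invariant} therefore gives
\begin{align*}
\bar Q_k\le\mathcal R+\gamma PU_k+(1+\gamma)\epsilon\mathbf 1,\quad\forall\,k\ge0.
\end{align*}
In place of \eqref{eq:minimum}, we get $\delta\ge\gamma\delta-(1+\gamma)\epsilon$. Thus $U_k\le V^{\pi_k}+c\mathbf 1$, where $c=(1+\gamma)\epsilon/(1-\gamma)$. The bound $U_k\ge V^*-E_k\mathbf 1$ is unchanged, so
\begin{align*}
\|V^*-V^{\pi_k}\|_\infty\le D_k:=E_k+c,\quad\forall\,k\ge1.
\end{align*}
By \eqref{eq:QV}, we have $\|Q^*-W_k\|_\infty\le\gamma D_k+\epsilon$. The triangle inequality used in \eqref{eq:contraction} now gives
\begin{align*}
D_{k+1}\le(1-\beta_k)D_k+\beta_k(\gamma D_k+\epsilon+c),\quad\forall\,k\ge1.
\end{align*}
Let $L=2\epsilon/(1-\gamma)^2$, so that $\epsilon+c=(1-\gamma)L$. The last inequality then reads
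\begin{align*}
D_{k+1}-L\le(1-(1-\gamma)\beta_k)(D_k-L).
\end{align*}
Since $\bar Q_1=W_0$ and $\epsilon+c\le L$, we have $D_1-L\le\gamma\|V^*-V^{\pi_0}\|_\infty+\tau\nu_{\max}$. Iterating the recursion completes the proof.\qed

\subsection{Proof of Proposition \ref{prop:sharp}}
Write $q=1-\beta$, and let $k\ge1$. The maximum defining $U_{k+1}(s)$ is attained at $\pi_{k+1}(s)$, which is also a candidate in the maximum defining $U_k(s)$. Hence
\begin{align}\label{eq:next}
U_{k+1}(s)\le qU_k(s)+\beta\pi_{k+1}(s)^\top Q^{\pi_k}(s).
\end{align}
Comparing with \eqref{eq:previous} gives $V^{\pi_k}(s)\le\pi_{k+1}(s)^\top Q^{\pi_k}(s)$. By \eqref{eq:bellman}, it follows that
\begin{align*}
V^{\pi_{k+1}}(s)-V^{\pi_k}(s)\ge\pi_{k+1}(s)^\top\left(Q^{\pi_{k+1}}(s)-Q^{\pi_k}(s)\right)\ge\gamma\min_{s'}\left(V^{\pi_{k+1}}(s')-V^{\pi_k}(s')\right).
\end{align*}
Minimizing over $s$ shows that $V^{\pi_{k+1}}\ge V^{\pi_k}$, and thus $Q^{\pi_{k+1}}\ge Q^{\pi_k}$. This is the monotonic improvement property of \cite{nanda}, which we use only here. It turns \eqref{eq:next} into
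\begin{align}\label{eq:upper}
U_{k+1}\le qU_k+\beta V^{\pi_{k+1}}.
\end{align}

Define $Y_k=\beta\sum_{j=1}^kq^{k-j}(V^*-V^{\pi_j})\ge\mathbf 0$. We claim that $Y_k\le V^*-U_k$ for all $k\ge1$. For $k=1$, this follows from $\beta\le1$ and $U_1\le V^{\pi_1}$. If it holds for $k$, then \eqref{eq:upper} gives
\begin{align*}
Y_{k+1}\le q(V^*-U_k)+\beta(V^*-V^{\pi_{k+1}})\le V^*-U_{k+1}.
\end{align*}
This proves the claim, and Lemma~\ref{le:sandwich} yields $\|Y_k\|_\infty\le E_k$.

Unrolling Line 3 of Algorithm~\ref{alg:DSPI} and using \eqref{eq:bellman}, we obtain
\begin{align*}
Q^*-\bar Q_{k+1}=q^k(Q^*-\bar Q_1)+\gamma PY_k,\qquad\eta_k=q^k\tau.
\end{align*}
Therefore $E_{k+1}\le q^kE_1+\gamma E_k$, and induction gives $E_k\le E_1\sum_{i=0}^{k-1}\gamma^iq^{k-1-i}$. The result follows from the bounds $\|V^*-V^{\pi_k}\|_\infty\le E_k$ and $E_1\le\gamma\|V^*-V^{\pi_0}\|_\infty+\tau\nu_{\max}$ of Section~\ref{sec:proof}.\qed

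\end{document}
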